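# Causal Discovery with Bows, Nonlinear Mechanisms and Nonparametric Confounding

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether observational data determine a causal graph when every direct effect may be confounded. Each error in our structural equation model is the sum of a noise term private to one variable and an unknown function of arbitrarily many latent variables. The mechanisms may be polynomials or analytic neural networks of unknown size, and they need not be additive in the errors. For every bounded confounding term and generic bounded private noise, we show that the observed law determines the model up to countably many alternatives, all of which come from linear components of the confounding. Generic confounding has no such component. The exact mixed graph, including its bows, is then identified, as are all interventional and counterfactual distributions. For linear mechanisms this holds for every non-Gaussian noise law, the condition on the confounding is also necessary, and we give a root-$n$ consistent algorithm. No method based on finitely many moments can achieve these results.

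## 1 Introduction

We study the recovery of causal structure from one observational distribution when a cause and its direct effect may share hidden causes. This configuration is called a *bow*. Our main result shows that if each variable has some noise of its own, then in a large class of nonlinear models the only obstruction to identification is confounding that acts linearly. No instruments, sparsity or faithfulness are needed.

### 1.1 Structural equation models with private noise

Let $V=\{1,\dots,p\}$ with $p\ge2$. A *mechanism* is a real-analytic diffeomorphism $R$ of $\mathbb R^p$. A *model* $(R,\eta,C)$ generates the observed vector $Y$ through

$$R_v(Y)=\varepsilon_v=\eta_v+C_v,\qquad v\in V. \tag{1}$$

Here $\eta_1,\dots,\eta_p$ and the vector $C$ are mutually independent. Each *private noise* $\eta_v$ is non-Gaussian, where constants count as Gaussian. The *confounding term* $C$ collects the effects of all latent variables, and its coordinates may be dependent in any way.

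The choice $R(y)=(I-B)y$ gives the linear model $Y=BY+\varepsilon$. Additive noise models have $R_v(y)=y_v-f_v(y_{\mathrm{pa}(v)})$, and location–scale models have

$$R_v(y)=\{y_v-f_v(y_{\mathrm{pa}(v)})\}\exp\{-s_v(y_{\mathrm{pa}(v)})\}. \tag{2}$$

For $u\neq v$, the mixed graph $G$ of a model contains $u\to v$ if $\partial_uR_v\not\equiv0$, and $u\leftrightarrow v$ if $\varepsilon_u$ and $\varepsilon_v$ are dependent. A pair with both edges is a bow. Mechanisms are assumed *recursive*: $\partial_vR_v>0$ for all $v$, and there are no directed cycles.

Two models are *causally equivalent* if they generate the same law and $R'_v=g_v\circ R_v$ for increasing bijections $g_v$. They then consist of the same equations, with each error measured on a different scale. In particular, they have the same graph and the same interventional and counterfactual distributions.

### 1.2 Previous work

Shimizu et al. (2006) showed that independent non-Gaussian errors identify a linear acyclic model. Wang and Drton (2023) allow dependent errors and prove that their BANG algorithm generically recovers every bow-free graph. When bows are present, it returns a bow-free projection of the truth. Their example of nonlinear confounding has the form (1), with confounding terms proportional to $H$ and $H^2$ for a latent $H$, but their method does not use this additive structure. Without it, Tramontano et al. (2024) characterize the identifiable coefficients of a known graph. The effect in a two-node bow is not among them.

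Bows can be treated when all latent variables act linearly (Hoyer et al., 2008; Salehkaleybar et al., 2020; Lewbel et al., 2020; Schkoda et al., 2024). In general a finite ambiguity remains, because a latent variable can be exchanged with a private noise. Dai et al. (2026) describe the equivalent graphs in that setting.

For nonlinear mechanisms, Peters et al. (2014) assume independent errors, Ashman et al. (2023) exclude bows, and Pham et al. (2025) orient certain bows in additive models. Zou et al. (2026) allow arbitrary additive confounding but need auxiliary variables that induce heteroscedasticity.

Our closest technical predecessor is Gassiat et al. (2022). They separate a light-tailed signal from noise with independent blocks, assuming that the transform of the signal does not vanish identically on any slice obtained by fixing one block. Their coordinates are known, whereas here the coordinate system $R$ is the unknown. Splitting a convolution by the geometry of its zero set goes back to Lane and Bates (1987). Xiao et al. (2026) use zeros of characteristic functions to build moment conditions in overcomplete independent component analysis. The idea of an unobserved instrument appears in Ebbes et al. (2005).

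### 1.3 Contribution

We associate with $C$ a countable set of directions, its *flats*. For bounded $C$, a direction is a flat exactly when $C$, after Gaussian smoothing, contains a linear non-Gaussian confounder with that loading (Lemma 3). For every latent structure with atomless latent variables, generic confounding functions have no flats other than coordinate axes (Lemma 6).

The main result, Theorem 13, concerns *tame* classes of mechanisms. One such class contains all models (2), over all acyclic graphs, in which $f_v$ and $s_v$ are polynomials or tanh networks of any size. For every bounded $C$ and generic private noise, two tame models with the same law differ only by a linear change of error coordinates built from axes and flats, followed by coordinatewise maps. If all flats are axes, the models are causally equivalent.

For linear mechanisms, Theorem 4 removes genericity and all moment conditions on the noise, and Theorem 14 provides an estimator. Our assumptions are not nested with those of Wang and Drton (2023). We add private noise and tail conditions, and we drop bow-freeness, linearity and genericity of the coefficients.

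### 1.4 Preliminaries

Write $M_X(t)=\mathbb Ee^{t^TX}$ for complex $t$. We call $X$ *light-tailed* if $\log\mathbb Ee^{r|X|}=O(e^{\delta r})$ as $r\to\infty$ for every $\delta>0$. Bounded and sub-Gaussian vectors are light-tailed. We use three classical results.

- **(F1)** If $X$ is real, light-tailed and non-Gaussian, then $M_X$ has a complex zero (Ostrovskii, 1962; see Eremenko and Fryntov, 2021).
- **(F2)** If the characteristic function of a real $X$ is analytic near $0$, then $M_X$ is finite on an interval around $0$. Each finite endpoint of the largest such interval is a singularity of $M_X$ (Lukacs, 1970, Theorem 7.1.1).
- **(F3)** Let a nonzero linear space of continuous functions $\mathbb R\to\mathbb C$ be translation invariant and closed under locally uniform limits. Then it contains $u\mapsto e^{\zeta u}$ for some $\zeta\in\mathbb C$ (Schwartz, 1947).

A nonzero $b\in\mathbb R^p$ is an *axis* if it has one nonzero coordinate, and is *oblique* otherwise.

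**Definition 1.** A nonzero $b\in\mathbb R^p$ is a *flat* of a light-tailed vector $C$ if, for some $z\in\mathbb C$, the function $M_C$ vanishes on $\{t\in\mathbb C^p:b^Tt=z\}$. We call $C$ *curved* if it has no oblique flat.

Fix $\ell$ with $\ell^Tb=1$. By uniqueness of Fourier transforms, the vanishing condition is equivalent to

$$\mathbb E\big[e^{z\ell^TC}\,\big|\,C-b\,\ell^TC\big]=0\quad\text{a.s.} \tag{3}$$

The zero set of $M_C$ has countably many irreducible components, so there are at most countably many flats up to scale. A product of entire functions vanishes on a hyperplane only if one factor does. Hence a flat of a sum of independent light-tailed vectors is a flat of one summand.

## 2 Linear mechanisms

We begin with linear models, where the role of flats is easiest to see. Proofs of the lemmas in this section and the next are in the appendix.

### 2.1 Determining direct effects from private noise

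Suppose the errors are light-tailed. By (F1), $M_{\eta_v}(z)=0$ for some $z$. Since $\eta_v$ is independent of $(C_v,\varepsilon_{-v})$,

$$\mathbb E\big[e^{z\varepsilon_v}\,\big|\,\varepsilon_{-v}\big]=0. \tag{4}$$

In the bow $Y_1=\varepsilon_1$, $Y_2=\beta Y_1+\varepsilon_2$, the variable $e^{zY_1}$ is therefore a valid instrument, whatever the confounding:

$$\beta\,\mathbb E[Y_1e^{zY_1}]=\mathbb E[Y_2e^{zY_1}].$$

It remains to decide whether a wrong model can also have private noise. The following extension of the Darmois–Skitovich theorem answers this, with no moment conditions on $\eta$ or $\eta'$.

**Lemma 2.** *Suppose $\eta+C$ and $W(\eta'+C')$ have the same law, where $W$ is invertible, both sums are as in (1), and $C,C'$ are light-tailed. Then every column of $W$ is an axis or a flat of $C$.*

Flats have a direct probabilistic meaning.

**Lemma 3.** *Let $C$ be bounded and let $Z$ be an independent standard normal variable. Then $b$ is a flat of $C$ if and only if, for some $\sigma$,*

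$$C+\sigma Zb\overset d=\xi b+C'',$$

*where $\xi$ and $C''$ are independent and sub-Gaussian, and $\xi$ is a non-Gaussian scalar.*

**Theorem 4.** *Consider linear models with light-tailed confounding terms.*

1. *If $C$ is curved, then for every acyclic $B$ and every non-Gaussian private noise, the law of $Y$ determines $B$ and $G$. The confounding term of a competing model need not be curved.*
2. *If $C$ is bounded and not curved, this conclusion fails for $B=0$ and some sub-Gaussian private noise.*

*Proof.* For part 1, let $B'$ belong to a competing model. By Lemma 2, $(I-B)(I-B')^{-1}$ is a scaled permutation matrix. So row $v$ of $I-B'$ is a multiple of row $\pi(v)$ of $I-B$, for a permutation $\pi$. Its $v$th entry is nonzero, so $\pi(v)=v$ or $v\to\pi(v)$. Acyclicity forces $\pi$ to be the identity, and the unit diagonals give $B'=B$. The law of $\varepsilon=(I-B)Y$ then determines the bidirected edges.

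For part 2, take an oblique flat $b$ with $b_u=1$, and take $\sigma$ from Lemma 3. Let $\eta_v$ be the sum of a uniform variable $U_v$ and an independent $N(0,\sigma^2|b|^2)$ variable. The Gaussian part of $\eta$ contains an independent summand distributed as $\sigma Zb$. Hence

$$Y\overset d=\xi b+\sum_{v\ne u}U_ve_v+X,$$

with independent summands and sub-Gaussian $X$. This is a model with an edge $u\to v$ of weight $b_v$ for each $v\ne u$, and one of these weights is nonzero. ∎

### 2.2 Curved confounding

**Example 5.** The following vectors are curved.

(a) Any light-tailed vector with independent coordinates, any Gaussian vector, and any sum of independent curved vectors.

(b) Any bounded vector whose support has a strictly convex hull of dimension at least two. Indeed, (3) forces almost every conditional law of $\ell^TC$ to have a support of diameter at least $\pi/|\operatorname{Im}z|$. This fails near a point where a supporting hyperplane parallel to $b$ touches the hull.

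(c) The vector $(H,H^2)$, for any bounded atomless $H$. For $b=(1,c)$, the conditional law in (3) lives on $\{H,c-H\}$. Its two terms can cancel only if $(2H-c)\operatorname{Im}z$ is an odd multiple of $\pi$, which has probability zero.

More generally, fix any latent variables and any assignment of latent parents to observed nodes. Suppose that for each $v$ with latent parents, their joint law is atomless. Choose functions $f_{v1},f_{v2},\dots$ of these parents that have summable supremum norms and whose span is dense in $L^q$ for every finite $q$. Let $C^0_v$ be any bounded function of the same parents, and put

$$C_v^\theta=C_v^0+\sum_j\theta_{vj}f_{vj}.$$

For nodes without latent parents, put $C^\theta_v=0$.

**Lemma 6.** *If the $\theta_{vj}$ are independent and uniform on $[-1,1]$, then $C^\theta$ is curved for almost every $\theta$.*

The information used in Theorem 4 is invisible to any procedure that relies on moments of bounded order.

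**Lemma 7.** *Suppose $Y$ has all moments and no nonzero polynomial vanishes on its support. For every $k$ and every acyclic $B'$, some linear model with matrix $B'$, bounded private noise and bounded curved confounding has the same moments as $Y$ up to order $k$.*

## 3 Tame mechanisms

We now allow nonlinear mechanisms. Moment generating functions no longer transform simply from one model to another, so Lemma 2 is unavailable. We work instead with the geometry of the curves along which (4) integrates.

### 3.1 Setup

**Definition 8.** A class $\mathcal R$ of mechanisms is *tame* if:

- **(T1)** it is a countable union of families $\{R_a:a\in O\}$, where $O$ is open in a Euclidean space and $(a,y)\mapsto R_a(y)$ is continuously differentiable; and
- **(T2)** its members are definable in a common o-minimal expansion of the real field.

Condition (T2) holds for all maps built from arithmetic operations, $\exp$ and $\log$ (Wilkie, 1996). Thus the models (2) form a tame class when $f_v$ and $s_v$ range over all polynomials and all feed-forward networks with tanh, logistic or softplus activations.

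We use only two consequences of (T2). Definability is preserved by composition, inversion and differentiation. Moreover, a definable function on $\mathbb R$ has constant sign, possibly zero, near each of $\pm\infty$ (van den Dries, 1998).

Noise laws form an infinite-dimensional set, so we define genericity by random perturbation, in the spirit of Hunt et al. (1992).

**Definition 9.** For each $v$, let $\mu_{v0},\mu_{v1},\dots$ be nonzero finite measures on a common compact interval, with summable masses. Assume that no nonzero real-analytic function on $\mathbb R$ integrates to zero against all $\mu_{vj}$, $j\ge1$. Let $\eta_v$ have law proportional to

$$\rho_v^\theta=\mu_{v0}+\sum_{j\ge1}\theta_{vj}\mu_{vj}.$$

A statement holds for *generic private noise* if, for every such system of measures, it holds almost surely when the $\theta_{vj}$ are independent and uniform on $[0,1]$.

The baseline $\mu_{v0}$ is arbitrary, and the perturbation may be arbitrarily small and smooth. For instance, $\mu_{vj}$ may have density $\delta2^{-j}x^{j-1}\phi(x)$, where $\phi$ is a smooth bump on $[0,1]$.

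Fix a bounded $C$ with support $K$, two mechanisms $R,R'\in\mathcal R$, and a node $v$. The map $T=R'\circ R^{-1}$ sends the true errors to those of a competing model. Write points of its target as $(s,y)$, where $s$ is coordinate $v$ and $y\in\mathbb R^{p-1}$. The *fiber*

$$\Gamma_y=\{x:T_{-v}(x)=y\}$$

is the image of the proper analytic embedding $\gamma_y(s)=T^{-1}(s,y)$. We call $T$ *straight at $v$* if all fibers are lines parallel to one vector, and this vector is an axis or a flat of $C$.

For $z\in\mathbb C$ and a polynomial $h$ on $\mathbb R^{p-1}$, define

$$F_h(c)=\mathbb E\big[e^{zT_v(c+C)}\,h(T_{-v}(c+C))\big],\qquad c\in\mathbb R^p. \tag{5}$$

This function is real-analytic because $C$ is bounded. If the competing errors satisfy (4), then $\mathbb EF_h(\eta)=0$ for all $h$.

### 3.2 Certifying straight fibers

We show that unless $T$ is straight at $v$, these equations impose infinitely many independent constraints on the noise law. A family with finitely many parameters cannot meet them all.

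A *lexicographic order* on $\mathbb R^p$ compares coordinates successively in some basis. It is translation invariant, and every nonempty compact set has a least and a greatest element. The first lemma is the only place where (T2) is used.

**Lemma 10.** *If $\Gamma_y$ is not a line, then for every $D>0$ there are a lexicographic order $\prec$ and a point $x_0\in\Gamma_y$ such that no $x\in\Gamma_y$ with $|x-x_0|\le D$ satisfies $x\succ x_0$.*

At such a point, convolution with the law of $C$ cannot produce cancellation. This is the principle behind the Titchmarsh–Lions theorem on supports, and it yields the key step. An *$N$-grid* is a product of $p$ subsets of $\mathbb R$, each of size $N$.

**Lemma 11.** *Suppose $T$ is not straight at $v$. For every $z$ and $N$, there is an $N$-grid $Q$ such that the functionals $h\mapsto F_h(q)$, $q\in Q$, are linearly independent.*

Grids are needed because the noise law must remain a product. The last step is a dimension count of the kind used by Sontag (2002), applied one noise coordinate at a time.

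**Lemma 12.** *For generic private noise, the following holds simultaneously for all $R,R'\in\mathcal R$, $v\in V$ and $z\in\mathbb C$. If $\mathbb EF_h(\eta)=0$ for every polynomial $h$, then $T$ is straight at $v$.*

### 3.3 Graph identification

**Theorem 13.** *Let $\mathcal R$ be tame and let $C$ be any bounded random vector. For generic private noise $\eta$, the following holds for all $R,R'\in\mathcal R$ and every model $(R',\eta',C')$ that generates the same law as $(R,\eta,C)$.*

1. *There are an invertible matrix $W$, each of whose columns is an axis or a flat of $C$, and diffeomorphisms $g_v$ of $\mathbb R$, such that*
$$R'_v=g_v\circ(W^{-1}R)_v,\qquad v\in V.$$
2. *If $C$ is curved, the two models are causally equivalent. In particular, the law of $Y$ determines $G$, including its bows, and all interventional and counterfactual distributions.*

The exceptional set of noise laws does not depend on $R$. No genericity, boundedness or curvature is required of $\eta'$ and $C'$.

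*Proof.* Take noise for which Lemma 12 holds. The vector $\eta'+C'$ has the law of $T(\eta+C)$, so it is bounded. Its independent summands are therefore bounded too. By (F1), each $M_{\eta'_v}$ has a zero $z$. Applying (4) to the competing model gives $\mathbb EF_h(\eta)=0$ for all $h$. Thus $T$ is straight at every $v$, with direction $b_v$, say.

The vector $b_v$ is parallel to column $v$ of the Jacobian of $T^{-1}$. So $W=(b_1,\dots,b_p)$ is invertible. The function $T_v$ is constant along $b_w$ for every $w\ne v$, and hence $T_v(Wu)=g_v(u_v)$ for some function $g_v$. Each $g_v$ is a diffeomorphism because $T$ is one. This proves part 1.

If $C$ is curved, $W$ is a scaled permutation matrix. After absorbing the scales, $R'_v=g_v\circ R_{\pi(v)}$ for a permutation $\pi$. Since $\partial_vR'_v>0$, either $\pi(v)=v$ or $v\to\pi(v)$ in $G$. Acyclicity forces $\pi$ to be the identity, and then each $g_v$ is increasing. ∎

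The proof of part 1 does not use recursiveness. It therefore also covers feedback systems and general invertible mixing. For curved $C$, it identifies the errors up to order and coordinatewise maps. The case $C=0$ is generic identifiability of nonlinear independent component analysis with tame mixing.

## 4 Graph estimation algorithm

For linear models, identification can be made constructive. Let $A=(I-B)^{-1}$ have columns $a_v$, and suppose $\eta$ and $C$ are light-tailed. Then

$$M_Y(t)=M_C(A^Tt)\prod_vM_{\eta_v}(a_v^Tt). \tag{6}$$

If $C$ is curved, the flats of $Y$ are exactly the multiples of the $a_v$. The algorithm finds zeros of $M_Y$ along lines and tests whether they lie on hyperplanes of zeros.

**Algorithm 1.** The inputs are a true or empirical moment generating function $M$, a tolerance $\delta\ge0$, and vectors $\alpha,\tau\in\mathbb R^p$. For $j=1,2,\dots$, start with empty lists $S_v$ and all nodes unassigned.

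1. *Find candidates.* For each $v$ and $1\le m\le j$, find all $t=se_v+i\alpha$ with $s\in\mathbb C$, $|s|<j$, such that $\partial_v^{m-1}M(t)=0$ and $|\partial_v^mM(t)|>1/j$. For each, form
$$x=\operatorname{Re}\{\nabla\partial_v^{m-1}M(t)/\partial_v^mM(t)\}.$$
2. *Certify.* Put $x$ in $S_v$ if $|M(t+i\tau-i(x^T\tau)e_v)|\le\delta$.
3. *Assign.* While an unassigned $v$ has a nonempty list of diameter at most $\delta$, assign to it any $\hat a_v\in S_v$. After each assignment, delete from every unassigned list $S_w$ all $x$ with $|x_v(\hat a_v)_w|>1/2$.
4. *Stop* if all nodes are assigned.

Return $\hat B=I-(\hat a_1,\dots,\hat a_p)^{-1}$. Let $r_v$ be row $v$ of $I-\hat B$. For $u\ne v$, the graph $\hat G$ contains $u\to v$ if $|\hat B_{vu}|>\delta$, and $u\leftrightarrow v$ if

$$|M(i\tau_ur_u+i\tau_vr_v)-M(i\tau_ur_u)M(i\tau_vr_v)|>\delta.$$

### 4.1 Consistency

**Theorem 14.** *Consider a linear model with light-tailed private noise and curved $C$. For Lebesgue almost every $(\alpha,\tau)$:*

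1. *with $M=M_Y$ and $\delta=0$, Algorithm 1 stops and returns $B$ and $G$;*
2. *with the empirical function of $n$ independent observations and $\delta=n^{-1/3}$, it stops and returns $G$ with probability tending to one, and $\hat B-B=O_P(n^{-1/2})$.*

*Proof.* We first take population values.

*Certified vectors are columns.* Given $\alpha$, there are countably many candidates, and they do not depend on $\tau$. Since $x_v=1$, the vector $\tau-(x^T\tau)e_v$ ranges over $x^\perp$. The certificate is analytic in $\tau$, so it vanishes only on a null set unless $x$ is a flat of $Y$. Thus, for almost every $\tau$, each element of $S_v$ equals $a_u/A_{vu}$, where $u=v$ or $u$ is an ancestor of $v$. Call $u$ its *label*.

*Each column is eventually found.* Let $M_{\eta_v}(z)=0$. Write $M_Y(t)=(a_v^Tt-z)^mU(t)$, where $m\ge1$ and $U$ does not vanish identically on the hyperplane $a_v^Tt=z$. The line in step 1 meets this hyperplane at

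$$t=ze_v+i\{\alpha-(a_v^T\alpha)e_v\},$$

and $U(t)\ne0$ for almost every $\alpha$. At this point $\partial_v^{m-1}M_Y=0$ and $\nabla\partial_v^{m-1}M_Y=m!\,U(t)a_v$. So there is a stage $j_0$ at which $a_v\in S_v$ for all $v$.

*Assignment is correct.* If $\hat a_v$ and $x\in S_w$ have the same label, then $x_v(\hat a_v)_w=1$ and $x$ is deleted. A complete assignment therefore uses distinct labels. By acyclicity, it gives every node its own label.

At stage $j_0$ the assignment is completed. Inductively, each assigned vector is $a_v$, and $a_w$ is never deleted from $S_w$ because $A_{vw}A_{wv}=0$ for $v\neq w$. The first unassigned node in a causal order has lost all labels of its ancestors, so step 3 can always continue.

The expression for $u\leftrightarrow v$ is analytic in $\tau$. It vanishes identically exactly when $\varepsilon_u$ and $\varepsilon_v$ are independent. This proves part 1.

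*Sample values.* The empirical function satisfies $\mathbb E|\hat M(t)-M_Y(t)|^2\le M_Y(2\operatorname{Re}t)/n$. Integration over a polydisc and Cauchy's estimates show that $\hat M-M_Y$ and each of its derivatives are $O_P(n^{-1/2})$, uniformly on compact sets.

Fix $j\le j_0$. By Rouché's theorem, with probability tending to one, each sample candidate is within $O_P(n^{-1/2})$ of a population candidate of stage $j+1$. Likewise, each population candidate of stage $j$ is that close to a sample candidate. There are finitely many of these population candidates.

Every quantity compared with $\delta$ is thus within $O_P(n^{-1/2})$ of one of finitely many constants. With probability tending to one, each comparison detects whether that constant is zero. The assignment argument used only products equal to $0$ or $1$, so it applies unchanged. This proves part 2. ∎

### 4.2 Practical concerns

Stage $j$ solves $pj$ root-finding problems in one complex variable. It never enumerates parent sets or orderings. However, the stopping stage and the constants in Theorem 14 depend on the distribution. They can be large when the noise is nearly Gaussian or the confounding is nearly linear.

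For nonlinear mechanisms with curved $C$, Theorem 13 justifies minimum distance estimation. Restrict the parameters of finitely many families to compact sets, all supports to a fixed cube, and the noise variances to be at least a positive constant. The resulting set of models is compact under weak convergence, and the law of $Y$ varies continuously on it. Suppose it contains the truth, and minimize the Prokhorov distance to the empirical law. Almost surely, every limit point reproduces the true law and is therefore causally equivalent to the true model.

## 5 Discovery in the presence of linear confounders

If $C$ has oblique flats, uniqueness can fail, but the ambiguity is limited.

**Corollary 15.** *In Theorem 13, whatever the bounded vector $C$, the models that reproduce the observed law fall into at most countably many causal equivalence classes. If every oblique flat has $v$th coordinate zero, each of these models contains the true equation for $v$, up to a monotone transformation of its error.*

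*Proof.* There are countably many choices for the directions of the columns of $W$, and each determines at most one class. Under the additional condition, row $v$ of $W$ has a single nonzero entry, in column $w$, say. Then $(W^{-1}R)_w$ is a multiple of $R_v$. ∎

**Example 16.** The other assumptions also play a role. Let $p=2$, let $R$ be the identity, and let $\eta$ be bounded.

(a) *Oscillating mechanisms.* Let $C=(J,0)$ with $J$ Bernoulli, so that $C$ is curved. For $R'(y)=(y_1,y_2-\sin2\pi y_1)$,

$$R'(Y)=(J,\eta_2)+(\eta_1,-\sin2\pi\eta_1).$$

This model has the false edge $1\to2$, for every noise law. So (T2) cannot be dropped.

(b) *Special noise.* If $\eta$ and $C$ have finite support, we may add to $R_2$ any polynomial in $y_1$ that vanishes on the support of $Y_1$. So Theorem 13 does not hold for all noise laws.

(c) *Heavier tails.* Let $C=(N,N)$ with $N$ Poisson. Then $M_C$ has no zeros, but exchanging the roles of $N$ and $\eta_1$ gives a linear model with $B'_{21}=1$. So Theorem 4 does not extend to Poisson tails.

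## 6 Discussion

Wang and Drton (2023) showed that exact causal discovery survives nonlinear confounding when there are no bows. Our results show that once each variable has private noise, bows and nonlinear mechanisms can be admitted as well. The ambiguity familiar from linear latent variable models is then the only kind that remains.

Three limitations should be noted. Theorem 13 requires bounded errors. It also requires a countable union of finite-dimensional families. Some such restriction is to be expected, since unrestricted triangular maps can produce independent errors in any order (Hyvärinen and Pajunen, 1999). Finally, our guarantees are pointwise, and we have not evaluated the estimators numerically. Rates and efficient algorithms for nonlinear mechanisms are not addressed here.

## References

Ashman, M., Ma, C., Hilmkil, A., Jennings, J. and Zhang, C. (2023). Causal reasoning in the presence of latent confounders via neural ADMG learning. *ICLR*.

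Dai, H., Albrecht, I., Spirtes, P. and Zhang, K. (2026). Distributional equivalence in linear non-Gaussian latent-variable cyclic causal models. arXiv:2603.04780.

Ebbes, P., Wedel, M., Böckenholt, U. and Steerneman, T. (2005). Solving and testing for regressor-error (in)dependence when no instrumental variables are available. *Quant. Mark. Econ.* 3.

Eremenko, A. and Fryntov, A. (2021). Stability in the Marcinkiewicz theorem. arXiv:2106.14078.

Gassiat, É., Le Corff, S. and Lehéricy, L. (2022). Deconvolution with unknown noise distribution is possible for multivariate signals. *Ann. Statist.* 50.

Hoyer, P., Shimizu, S., Kerminen, A. and Palviainen, M. (2008). Estimation of causal effects using linear non-Gaussian causal models with hidden variables. *Int. J. Approx. Reason.* 49.

Hunt, B., Sauer, T. and Yorke, J. (1992). Prevalence: a translation-invariant "almost every" on infinite-dimensional spaces. *Bull. Amer. Math. Soc.* 27.

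Hyvärinen, A. and Pajunen, P. (1999). Nonlinear independent component analysis: existence and uniqueness results. *Neural Networks* 12.

Kagan, A., Linnik, Yu. and Rao, C. R. (1973). *Characterization Problems in Mathematical Statistics*. Wiley.

Lane, R. and Bates, R. (1987). Automatic multidimensional deconvolution. *J. Opt. Soc. Amer. A* 4.

Lewbel, A., Schennach, S. and Zhang, L. (2020). Identification of a triangular two equation system without instruments. cemmap working paper CWP41/20.

Lukacs, E. (1970). *Characteristic Functions*, 2nd ed. Griffin.

Ostrovskii, I. V. (1962). On the application of a law established by Wiman and Valiron to the investigation of characteristic functions of probability laws. *Soviet Math. Dokl.* 3.

Peters, J., Mooij, J., Janzing, D. and Schölkopf, B. (2014). Causal discovery with continuous additive noise models. *JMLR* 15.

Pham, T., Maeda, T. N. and Shimizu, S. (2025). Causal additive models with unobserved causal paths and backdoor paths. arXiv:2502.07646.

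Salehkaleybar, S., Ghassami, A., Kiyavash, N. and Zhang, K. (2020). Learning linear non-Gaussian causal models in the presence of latent variables. *JMLR* 21.

Schkoda, D., Robeva, E. and Drton, M. (2024). Causal discovery of linear non-Gaussian causal models with unobserved confounding. arXiv:2408.04907.

Schwartz, L. (1947). Théorie générale des fonctions moyenne-périodiques. *Ann. of Math.* 48.

Shimizu, S., Hoyer, P., Hyvärinen, A. and Kerminen, A. (2006). A linear non-Gaussian acyclic model for causal discovery. *JMLR* 7.

Sontag, E. (2002). For differential equations with $r$ parameters, $2r+1$ experiments are enough for identification. *J. Nonlinear Sci.* 12.

Tramontano, D., Drton, M. and Etesami, J. (2024). Parameter identification in linear non-Gaussian causal models under general confounding. arXiv:2405.20856.

van den Dries, L. (1998). *Tame Topology and O-minimal Structures*. Cambridge University Press.

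Wang, Y. S. and Drton, M. (2023). Causal discovery with unobserved confounding and non-Gaussian data. *JMLR* 24. arXiv:2007.11131.

Wilkie, A. (1996). Model completeness results for expansions of the ordered field of real numbers by restricted Pfaffian functions and the exponential function. *J. Amer. Math. Soc.* 9.

Xiao, W., Fang, Y., Chen, H., Jia, S., Calhoun, V. and Bi, Y. (2026). Identifiable but hard to estimate: rotation in equally spaced overcomplete ICA. arXiv:2611.11852.

Zou, J., Li, W. and Lin, W. (2026). Using heteroscedasticity for causal discovery under hidden confounding. arXiv:2610.21219.

## Appendix A. Proofs from Section 2

### A.1 Proof of Lemma 2

Let $b$ be column $v$ of $W$, and put $\xi=\eta'_v$ and $X=WC'$. Suppose $b$ is oblique and is not a flat of $C$. We show that $\xi$ is Gaussian, a contradiction. The first step is the classical elimination argument (Kagan et al., 1973).

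*The function $M_\xi$ is entire.* Let $c_1,\dots,c_m$ list $e_1,\dots,e_p$ and the other columns of $W$. None is parallel to $b$, so there are real vectors $h_k$ with $c_k^Th_k=0$ and $b^Th_k=1$. Put $\mathcal D=\partial_{h_1}\cdots\partial_{h_m}$.

Equate the two characteristic functions, take logarithms near $0$, and apply $\mathcal D$ in the sense of distributions. This removes every noise term except that of $\xi$, and the confounding terms are analytic. So the logarithm of the characteristic function of $\xi$ has an analytic $m$th derivative near $0$, and is itself analytic there. By (F2), $\kappa=\log M_\xi$ exists near $0$, and

$$\kappa^{(m)}(b^Tt)=\mathcal D\log M_C(t)-\mathcal D\log M_X(t). \tag{7}$$

The right side is analytic at every real $t$. Hence $M_\xi$ continues analytically along the real line, and it is entire by (F2). Equation (7) now holds between meromorphic functions on $\mathbb C^p$.

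*It has no zeros.* Suppose $z$ is a zero of order $k\ge1$. Write $M_X=(b^Tt-z)^{k'}U$, where $k'\ge0$ and $U$ does not vanish identically on the hyperplane $b^Tt=z$. Since $b$ is not a flat of $C$, this hyperplane has a point where $M_CU\ne0$. Comparing the poles in (7) at that point gives $k=-k'$, which is impossible.

*The variable $\xi$ is light-tailed.* Integrate (7) over $t=sh_1+\sum_ku_kh_k$, $u\in[0,1]^m$. The left side becomes the $m$th unit difference of $\kappa$ at $s$. The right side becomes a signed sum of $2^m$ values of $\log M_C-\log M_X$, at real points of norm $O(1+|s|)$.

These values are $O(e^{\delta|s|})$ for every $\delta>0$, by the tail assumption and Jensen's inequality. Summing $m$ times gives $\kappa(s)=O((1+|s|)^me^{\delta|s|})$ for every $\delta>0$. So $\xi$ is light-tailed, and it is Gaussian by (F1). ∎

### A.2 Proof of Lemma 3

If the decomposition exists, $M_\xi$ has a zero $z$ by (F1), and $M_C$ vanishes on $b^Tt=z$.

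Conversely, suppose (3) holds with $z=\alpha+i\beta$. Necessarily $\beta\ne0$. Put $X=\ell^TC\in[-L,L]$ and $C^\circ=C-bX$. For almost every $w$, the function $M_w(s)=\mathbb E[e^{sX}\mid C^\circ=w]$ vanishes at $z$ and $\bar z$. Define $q(s)=(s-z)(s-\bar z)/|z|^2$ and

$$n_w(x)=\frac{|z|^2}{\beta}\,\mathbb E\big[e^{-\alpha(x-X)}\sin(\beta(x-X))\,1\{X\le x\}\,\big|\,C^\circ=w\big].$$

This function vanishes for $x<-L$. It also vanishes for $x>L$, because $M_w(\bar z)=0$. It is bounded uniformly in $w$, and direct integration gives

$$N_w(s):=\int e^{sx}n_w(x)\,dx=M_w(s)/q(s).$$

In particular, $N_w>0$ on $\mathbb R$ and $N_w(0)=1$. If $\phi_\sigma$ is the $N(0,\sigma^2)$ density, then

$$(n_w*\phi_\sigma)(x)=\phi_\sigma(x)\,\mathbb EN_w(x/\sigma^2+iZ/\sigma). \tag{8}$$

Consider the ratio $N_w(s+iu)/N_w(s)$ for real $s,u$. As $u\to0$, it tends to $1$ uniformly in $s$ and $w$, since $|X|\le L$ and $|s-z|\ge|\beta|$.

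The ratio is also uniformly bounded. If $s+iu$ is at distance at least $1$ from both $z$ and $\bar z$, its modulus is at most $q(s)/|q(s+iu)|\le1+\beta^2$. Otherwise $|s-\alpha|\le1$, and there the numerator is uniformly bounded above and the denominator is uniformly bounded away from zero.

It follows that, for one sufficiently large $\sigma$, (8) is a probability density for almost all $w$. Let $X''$ have this conditional density given $C^\circ=w$, and set $C''=C^\circ+bX''$. Taking also $\sigma|\beta|\ge1$, let $\xi$ be independent with density

$$\phi_\sigma(x)\{(x/\sigma^2-\alpha)^2+\beta^2-\sigma^{-2}\}/|z|^2.$$

Then $M_\xi(s)=q(s)e^{\sigma^2s^2/2}$, so $\xi$ is non-Gaussian. Both $\xi$ and $C''$ are sub-Gaussian. Multiplying transforms gives $\xi b+C''\overset d=C+\sqrt2\sigma Zb$. ∎

### A.3 Proof of Lemma 6

An oblique flat can be scaled so that $b_u=1$ and $b_v=\beta\ne0$ for some $u\ne v$. With $U=C_u^\theta$, it gives

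$$\mathbb E\big[e^{zU+t(C_v^\theta-\beta U)}\big]=0\quad\text{for all }t\in\mathbb C. \tag{9}$$

Taking $t=0$ shows that $M_U(z)=0$. Taking $t=z/\beta$ shows that $C_v^\theta$ is nonconstant, so the latent parents of $v$ generate an atomless $\sigma$-field $\mathcal F$.

The set of $\theta$ admitting (9) is a countable union of closed sets. By Fubini's theorem we may fix $u$, $v$ and the coefficients of $U$. We may also fix one of the countably many zeros $z$ of $M_U$, of order $m$, say.

Let $r\le m$ be the least integer for which $\mathbb E[U^re^{zU}\mid\mathcal F]$ is not almost surely zero. For $\mathcal F$-measurable $X$, the expressions

$$P_k(X,\beta)=\beta^{-r}\,\mathbb E[e^{zU}(X-\beta U)^k],\qquad k\ge0,$$

are polynomials in $\beta$. The polynomial $P_m$ has degree $m-r$, with a nonzero leading coefficient that does not depend on $X$. Under (9), the $P_k(C_v^\theta,\cdot)$ have a common root.

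*One function without a common root.* Choose $E\in\mathcal F$ with $\mathbb E[U^re^{zU}1_E]\ne0$. Since $\mathcal F$ is atomless, we can shrink $E$ slightly so that, in addition, $0<\mathbb P(E)<1$ and

$$\log\frac{\mathbb P(E^c)}{\mathbb P(E)}\notin\Big\{(2k+1)\pi\frac{\operatorname{Re}z}{\operatorname{Im}z}:k\in\mathbb Z\Big\}. \tag{10}$$

Then $P_{r+1}(1_E,0)\ne0$. A common complex root $\beta\ne0$ would give (9) with $1_E$ in place of $C_v^\theta$. Substituting $s=z-\beta t$, we would obtain

$$\mathbb E[e^{sU}1_{E^c}]=-e^{(z-s)/\beta}\,\mathbb E[e^{sU}1_E]\quad\text{for all }s.$$

Both expectations are positive for real $s$, which forces $\beta$ to be real. The case $s=0$ then contradicts (10).

*Passing to generic functions.* Choose a finite linear combination $P$ of the $P_k$ such that $P(1_E,\cdot)$ is nonzero at every root of $P_m(1_E,\cdot)$. Let $\Phi(X)$ be the product of $P(X,\beta)$ over the roots $\beta$ of $P_m(X,\cdot)$, counted with multiplicity.

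By symmetry in the roots, $\Phi$ is a polynomial in finitely many moments $\mathbb E[e^{zU}U^iX^j]$. It is thus a continuous polynomial on $L^q(\mathcal F)$ for some finite $q$, and $\Phi(1_E)\ne0$. By density, its top homogeneous part is nonzero on the span of $f_{v1},\dots,f_{vN}$ for some $N$.

For every value of the remaining coefficients, $\Phi(C_v^\theta)$ is therefore a nonzero polynomial in $\theta_{v1},\dots,\theta_{vN}$. It vanishes under (9), so (9) has probability zero. ∎

### A.4 Proof of Lemma 7

Let $\mathcal M$ be the convex hull of the vectors of monomials of degrees $1,\dots,k$, evaluated at points of $\mathbb R^p$. The moment vector of $(I-B')Y$ is interior to $\mathcal M$. Otherwise a supporting hyperplane would give a nonzero nonnegative polynomial with expectation zero.

Let $\eta'$ be uniform on a small cube, and subtract its cumulants up to order $k$ from those of $(I-B')Y$. The resulting moment vector is still interior. It is therefore the moment vector of a mixture $C'$ of a finitely supported law and, with small positive weight, the uniform law on a ball.

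In every direction, arbitrarily short chords of the ball whose lines miss the atoms have positive probability. So $C'$ is curved, by the diameter bound in Example 5(b). The vector $(I-B')^{-1}(\eta'+C')$ has the required moments. ∎

## Appendix B. Proofs from Section 3

### B.1 Proof of Lemma 10

Write $\gamma=\gamma_y$. By (T2), each coordinate of $\gamma$ is monotone near $\pm\infty$. Since $\gamma$ is proper, we may relabel and reflect coordinates so that $\gamma_1(s)\to+\infty$ as $s\to+\infty$.

Suppose also that $\gamma_1(s)\to+\infty$ as $s\to-\infty$. Then $-x_1$ attains its maximum over $\Gamma_y$ on a compact set. Take an order whose first coordinate is $-x_1$, and let $x_0$ be the greatest point of that set.

Otherwise $\gamma_1$ is bounded above on $(-\infty,0]$. For large $a$, the set $\Gamma_y\cap\{x_1>a\}$ is then a single graph $x_j=\varphi_j(x_1)$, $j\ge2$. The sign of $\varphi_j''$ is that of $\gamma_1'\gamma_j''-\gamma_j'\gamma_1''$. By (T2), it is constant once $a$ is large enough.

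If all $\varphi_j''$ vanish, analyticity places all of $\gamma$ in a line, and a proper embedding into a line is onto. This case is excluded, so some $\pm\varphi_j$ is strictly concave. Choose $x_0$ on the graph with first coordinate $a_0>a+D$. The functional $\pm\{x_j-\varphi_j'(a_0)x_1\}$ has its unique maximum over the graph at $x_0$. Any order with this first coordinate has the required property. ∎

### B.2 Proof of Lemma 11

Suppose that, for some $z$ and $N$, the functionals are dependent on every $N$-grid. We prove that $T$ is straight at $v$. Fix an $N$-grid $Q$.

*Step 1: an analytic relation.* For each $c$, the matrix $(F_h(c+q))_{h,q}$ has rank less than $|Q|$. Take a largest minor that is not identically zero in $c$, allowing the empty minor. Border it with one more column and an arbitrary row $h$, and expand along that row. This gives a nonempty $Q'\subseteq Q$ and complex-valued real-analytic functions $a_q\not\equiv0$ such that

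$$\sum_{q\in Q'}a_q(c)F_h(c+q)=0\quad\text{for all }c\text{ and }h. \tag{11}$$

*Step 2: restriction to a fiber.* Let $\nu_y$ be the image under $\gamma_y$ of $e^{zs}|\det DT^{-1}(s,y)|\,ds$. For continuous compactly supported $\psi$, put

$$\kappa_y(\psi)=\int\mathbb E\psi(x-C)\,\nu_y(dx).$$

This defines a locally finite complex measure, whose support $S_y$ lies in $\Gamma_y-K$. A change of variables gives

$$\int\psi(c)F_h(c)\,dc=\int h(y)\,\kappa_y(\psi)\,dy.$$

The function $y\mapsto\kappa_y(\psi)$ is continuous with compact support. Multiply (11) by $\psi(c)$ and integrate. Since $h$ is an arbitrary polynomial, the Weierstrass theorem shows that, for every $y$,

$$\sum_{q\in Q'}a_q\cdot\kappa_y(\,\cdot+q)=0 \tag{12}$$

as a measure.

The set $\mathcal Z=\bigcup_{q\in Q'}(\{a_q=0\}+q)$ is Lebesgue null. By Tonelli's theorem,

$$\iint\mathbb P(x-C\in\mathcal Z)\,|\nu_y|(dx)\,dy=\int|e^{zT_v(x)}|\,\mathbb P(x-C\in\mathcal Z)\,dx=0.$$

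So $|\kappa_y|(\mathcal Z)=0$ for almost every $y$. Fix such a $y$. The term indexed by $q$ in (12) then has support exactly $S_y-q$, and this support must be covered by those of the other terms. In other words:

$$\text{if }c\in S_y\text{ and }q\in Q',\text{ then }c+q'-q\in S_y\text{ for some }q'\in Q'\setminus\{q\}. \tag{13}$$

*Step 3: the fiber is a line.* Suppose it is not. Apply Lemma 10 with $D>\operatorname{diam}K+\operatorname{diam}Q$. Let $k_0$ be the least element of $K$, and put $c_0=x_0-k_0$.

The only solution of $x-k=c_0$ in $\Gamma_y\times K$ is $(x_0,k_0)$. Any other solution would have $x=x_0+(k-k_0)\succ x_0$ and $|x-x_0|\le D$.

Take $\psi\ge0$ supported near $c_0$, with $\psi(c_0)>0$. On $\Gamma_y$, the continuous function $\mathbb E\psi(x-C)$ is nonnegative and is positive at $x_0$. By compactness, its support shrinks to $x_0$ as that of $\psi$ shrinks to $c_0$. Near $x_0$, the density of $\nu_y$ is nonzero and has almost constant argument. Thus $\kappa_y(\psi)\ne0$ whenever the support of $\psi$ is small enough, and so $c_0\in S_y$.

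Apply (13) to $c_0$ and the least element $q$ of $Q'$. We obtain $x\in\Gamma_y$ and $k\in K$ with

$$x=x_0+(k-k_0)+(q'-q).$$

Then $x\succ x_0$ and $|x-x_0|\le D$, a contradiction.

*Step 4: its direction is restricted.* Write $\Gamma_y=x_0+\mathbb Rb$, and suppose $b$ is not parallel to a nonzero difference of points of $Q$. Choose a linear functional $\omega$ that vanishes on $b$ and is injective on $Q$. It is bounded on $S_y\subseteq\Gamma_y-K$.

If $S_y$ were nonempty, we could apply (13) repeatedly with the $q$ that minimizes $\omega$ on $Q'$. Each application would increase $\omega$ by at least a fixed positive amount. Hence $S_y$ is empty, and $\kappa_y=0$.

Consider the continuous functions $w$ such that

$$\int w(u)\,\mathbb E\psi(x_0+ub-C)\,du=0\quad\text{for all }\psi.$$

They form a closed translation-invariant space, which contains the nonzero density of $\nu_y$. By (F3), it contains some $e^{\zeta u}$. Let $\ell^Tb=1$ and $P=I-b\ell^T$, and take $\psi(x_0+x)=\psi_1(\ell^Tx)\psi_2(-Px)$. Then

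$$\Big(\int e^{\zeta u}\psi_1(u)\,du\Big)\,\mathbb E\big[e^{\zeta\ell^TC}\psi_2(PC)\big]=0.$$

As $\psi_1$ and $\psi_2$ are arbitrary, (3) holds. So $b$ is a flat of $C$.

*Step 5: the direction is constant.* Almost every fiber is thus a line whose direction is a flat of $C$ or a difference of points of $Q$. There are countably many such directions, so one of them, $b$, occurs for a set of $y$ of positive measure. By analyticity, $\partial_sT^{-1}$ is parallel to $b$ everywhere.

The direction $b$ depends only on $T$ and $v$, while $Q$ was arbitrary. If $b_ub_w\ne0$ for some $u\ne w$, choose the factors $Q_u$ and $Q_w$ so that $Q_u/b_u$ and $Q_w/b_w$ have no nonzero difference in common. Then no nonzero difference in $Q$ is parallel to $b$, so $b$ is a flat. Hence $T$ is straight at $v$. ∎

### B.3 Proof of Lemma 12

By countability, it suffices to fix $v$ and two families from (T1). Let $\lambda$ collect their parameters and the real and imaginary parts of $z$. It ranges over an open subset of some $\mathbb R^d$. By the inverse function theorem, $F_h(c)$ is continuously differentiable in $(\lambda,c)$.

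Let $\Lambda$ be the set of $\lambda$ for which $T$ is not straight at $v$. Fix $\lambda_0\in\Lambda$. We find a closed ball $U$ around $\lambda_0$ such that, for almost every $\theta$, no $\lambda\in U$ satisfies $\mathbb EF_h(\eta)=0$ for all $h$. Countably many such balls cover $\Lambda$, so this proves the lemma.

*Step 1: an injective map.* Choose integers $N_p,\dots,N_1$, in that order, with

$$N_k>d+\prod_{l>k}N_l.$$

By Lemma 11 and passage to a subgrid, there are a grid with side sizes $N_1,\dots,N_p$ and polynomials $h_1,\dots,h_m$ such that $(F_{h_i}(q))_{i,q}$ has full column rank at $\lambda_0$. For compactly supported real signed measures, define

$$L_\lambda(\rho_1\otimes\cdots\otimes\rho_p)=\Big(\int F_{h_i}\,d\rho_1\cdots d\rho_p\Big)_{i\le m}\in\mathbb C^m\cong\mathbb R^{2m},$$

and extend linearly. Then $L_{\lambda_0}$ is injective on the measures carried by the grid.

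We now replace point masses by combinations of the $\mu_{kj}$, one coordinate $k$ at a time. Integrate the $F_{h_i}$ against all products of the finitely many measures currently used in the other coordinates. The real and imaginary parts of the results span a finite-dimensional space of analytic functions of $c_k$.

By Definition 9, the $\mu_{kj}$ with $j\ge1$ span the dual of this space. Each point mass in coordinate $k$ can therefore be replaced by a finite real combination of the $\mu_{kj}$, without changing the matrix of $L_{\lambda_0}$.

We obtain spaces $E_k\subseteq\operatorname{span}\{\mu_{kj}:j\ge1\}$ of dimension $N_k$ such that $L_{\lambda_0}$ is injective on $E_1\otimes\cdots\otimes E_p$. Injectivity persists for $\lambda$ in a small closed ball $U$.

*Step 2: inserting the noise laws.* Put $W_k=E_{k+1}\otimes\cdots\otimes E_p$ and $W_p=\mathbb R$, and write $\theta_k=(\theta_{kj})_j$. We claim that for almost every $(\theta_1,\dots,\theta_k)$, the map

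$$w\mapsto L_\lambda(\rho_1^\theta\otimes\cdots\otimes\rho_k^\theta\otimes w) \tag{14}$$

is injective on $W_k$ for all $\lambda\in U$. The set where this fails is closed, because $U$ and the unit sphere of $W_k$ are compact. The case $k=0$ is Step 1.

Assume the claim for $k-1$, and fix $\theta_1,\dots,\theta_{k-1}$ for which it holds. Let $\rho$ be any compactly supported finite signed measure. Consider those $e\in E_k$ that solve

$$L_\lambda(\rho_1^\theta\otimes\cdots\otimes\rho_{k-1}^\theta\otimes(\rho+e)\otimes w)=0$$

for some $\lambda\in U$ and some nonzero $w\in W_k$.

For fixed $(\lambda,w)$, this is an affine equation in $e$. Its linear part is injective by the induction hypothesis. Any solution therefore equals the least squares solution, which is a continuously differentiable function of $(\lambda,w)$. Since $d+\dim W_k<N_k$, all these solutions form a Lebesgue null subset of $E_k$.

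The space $E_k$ corresponds to a subspace of finitely many coordinates of $\theta_k$. We have shown that the failure set meets each translate of that subspace in a null set. Fubini's theorem proves the claim for $k$.

For $k=p$, injectivity of (14) says that $L_\lambda(\rho_1^\theta\otimes\cdots\otimes\rho_p^\theta)\ne0$ for all $\lambda\in U$. Up to a positive normalizing constant, this vector is $(\mathbb EF_{h_i}(\eta))_{i\le m}$. ∎
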